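# Line Search Can Trap the Proximal Iteratively Reweighted Nuclear Norm Method at Saddle Points of Any Odd Index

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the line search in the proximal iteratively reweighted nuclear norm method with extrapolation can turn a saddle point into an attractor. We show that it can. Consider matrix completion with a $C^2$ concave increasing penalty $g$ such that $g'(0)-g'(s)>s$ for some $s>0$. Let each line search start from the step size $1/L=1$ and from equal extrapolation parameters, under explicit bounds that cover the values used in the published experiments. For every odd $q$, we construct an open set of $(2q+1)\times(2q+1)$ problems with $q$ missing entries. Each has a nondegenerate rank-one saddle of Morse index $q$ to which the method converges linearly from an open set of starting points. This holds for monotone and nonmonotone line search, however the admissible trial extrapolation values are selected. With constant parameters and step size at most one, almost every nearby starting point leaves a neighborhood of the same saddle. For rank-one saddles and no extrapolation, the condition on $g$ is sharp up to the tolerances of the line search.

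**Keywords:** proximal iteratively reweighted method; line search; strict saddle point; Morse index; matrix completion

**MSC:** 65K05; 90C26; 37N40

## 1. Introduction

### 1.1. Problem Description

We consider the matrix completion problem in $\mathbb R^{m\times n}$, $m\le n$,

$$\min_X\ \Psi(X):=f(X)+\sum_{i=1}^m g(\sigma_i(X)),\qquad f(X):=\tfrac12\|\mathcal P_\Omega(X)-Y\|_F^2. \tag{1}$$

Here $\mathcal P_\Omega$ keeps the entries in $\Omega$, the data satisfy $Y=\mathcal P_\Omega(Y)$, and $g\in C^2[0,\infty)$ is concave with $g'>0$. The gradient of $f$ has Lipschitz constant $L=1$. We measure the concavity of the penalty by

$$\ell_g:=\sup_{s>0}\frac{g'(0)-g'(s)}{s}.$$

If $g''$ is nondecreasing, as for the Log, ETP, Geman and Laplace penalties, then $\ell_g=-g''(0)$.

Ge, Zhang, Zhang and Cui [1] solve (1) by a reweighted method, PIRNNE-LS, whose step size and extrapolation parameters are chosen by a line search. They establish convergence to critical points. The line search is meant as a safeguard, which raises the following question. *Can it make the method converge, with positive probability, to a saddle point from which the method without line search would escape?*

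### 1.2. Related Work

The iteratively reweighted nuclear norm method is due to Lu et al. [2]. Its convergence, extrapolation and rank identification were studied in [3–5]. The line search of [1] combines the averaging rule of Zhang and Hager [6] with a potential function of the type used by Yang [7].

Saddle avoidance is well understood for constant parameters. Lee et al. [8] treated first-order methods for smooth functions, and O'Neill and Wright [9] treated momentum. Davis and Drusvyatskiy [10] showed that proximal methods avoid *active* strict saddles. Bai et al. [11] studied damped reweighted methods for vector problems. Step size sequences fixed in advance are covered in [12].

The closest work is that of Muşat and Boumal [13]. They prove avoidance for gradient descent with a modified Armijo rule, which stops resetting the step size once the gradient is small. They point out that the standard rule, which resets it, is outside their analysis. The examples of attracting saddles in [10, Section 1.1] and [13, Remark 6] rest, respectively, on the absence of an active manifold and on a special step size that collapses an open set onto the saddle. Neither feature is used here.

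### 1.3. Our Contribution

We show that the line search can act as a feedback controller that stabilizes arbitrarily many unstable directions at once.

- Suppose that $\ell_g>1$ and that the parameters satisfy Assumption 1 below. For every odd $q$ and an open set of $(2q+1)\times(2q+1)$ problems, PIRNNE-LS converges linearly to a nondegenerate active strict saddle of index $q$ from an open set of starting points (Theorem 3). The same open sets work for all admissible trial extrapolation values and averaging weights, including adaptive or random ones.
- The line search is the cause. With constant extrapolation parameters in $[0,1]$ and a constant step size in $(0,1]$, only a null set of starting points stays near such a saddle (Theorem 1).
- If $\ell_g<1-d-\delta/2$, where $d$ and $\delta$ are the tolerances of the line search, then the method with unit trial step and no extrapolation has no such local trap of rank one (Theorem 2).

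The proof of Theorem 3 borrows two ideas from control theory, namely sliding modes [14] and stable zero dynamics [15]. The proof of Theorem 1 adapts the standard unstable cone argument.

Section 2 collects preliminaries, and Section 3 recalls and linearizes the method. Section 4 proves the three theorems. Section 5 checks their assumptions for the parameters tested in [1], and Section 6 concludes.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $e_1$ for the first unit vector.

### 2.1. Critical Points of Rank One

Let $\mathcal M$ be the manifold of rank-one matrices and let $X^*\in\mathcal M$. In suitable orthonormal bases, $X^*=\operatorname{diag}(\sigma,0)$ with $\sigma>0$. The tangent space $\mathcal T$ at $X^*$ and a chart of $\mathcal M$ are given by

$$x=\begin{pmatrix}y&x_2^\top\\ x_1&0\end{pmatrix},\qquad X(x)=X^*+x+\operatorname{diag}\Big(0,\frac{x_1x_2^\top}{\sigma+y}\Big).$$

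The inverse of the chart is $X\mapsto P_{\mathcal T}(X-X^*)$, and

$$\sigma_1(X(x))=\sigma+y+\frac{|x_1|^2+|x_2|^2}{2\sigma}+O(|x|^3). \tag{2}$$

Hence $X^*$ is stationary for $\Psi|_{\mathcal M}$ if and only if

$$-\nabla f(X^*)=\operatorname{diag}(w,R),\qquad w:=g'(\sigma),$$

for some matrix $R$. In that case, (2) shows that the Hessian of $\Psi|_{\mathcal M}$ is $A=H+C+G$, where the symmetric operators on $\mathcal T$ are defined by

$$H=P_{\mathcal T}\mathcal P_\Omega|_{\mathcal T},\qquad \langle x,Cx\rangle=\frac{w|x_1|^2+w|x_2|^2-2x_1^\top Rx_2}{\sigma},\qquad \langle x,Gx\rangle=g''(\sigma)y^2 .$$

**Definition 1.** *Such a point is **regular** if $\|R\|_2<\min\{g'(0),\sigma+w\}$. It is **nondegenerate** if $A$ is invertible. Its **index** is the number of negative eigenvalues of $A$, and it is a **saddle** if the index is positive.*

At a regular point,

$$0\preceq H\preceq I,\qquad G\preceq0,\qquad C\succeq\min\Big\{0,\frac{w-\|R\|_2}{\sigma}\Big\}I\succ-I. \tag{3}$$

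For $X$ near $X^*$, let $\bar X$ denote its best rank-one approximation.

**Lemma 1.** *If $X^*$ is regular, then there is $c_0>0$ such that $\Psi(X)\ge\Psi(\bar X)+c_0|X-\bar X|$ for all $X$ near $X^*$.*

**Proof.** Passing from $\bar X$ to $X$ increases the penalty by at least $(g'(0)-o(1))\|X-\bar X\|_*$. The rows and columns of $X-\bar X$ are orthogonal to the singular vectors of $\bar X$. By convexity, $f$ therefore decreases by at most $(\|R\|_2+o(1))\|X-\bar X\|_*$. Since $\|R\|_2<g'(0)$, the assertion follows. $\square$

Thus a regular point is a critical point of $\Psi$, and a regular saddle is an active strict saddle in the sense of [10].

### 2.2. An Unstable Matrix with Stable Zero Dynamics

**Lemma 2.** *Let $q$ be odd and $0<a_0<b_0$. There are $h_2,\dots,h_q>0$ and a matrix $\hat K\in\mathbb R^{q\times q}$ with eigenvalues $1,\dots,q$ such that*

$$(\hat K\zeta)_l=h_l(\zeta_1-\zeta_l)\quad(l\ge2),\qquad (\hat K\zeta)_1\ge a_0\quad\text{for all }\zeta\in[a_0,b_0]^q .$$

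**Proof.** For $q=1$, take $\hat K=1$. For $q\ge3$, take $h_2=h\in(0,1)$ and $h_l=l$ for $l\ge3$. Define the first row $(\kappa_1,\dots,\kappa_q)$ of $\hat K$ by the partial fraction expansion

$$\frac{\prod_{i=1}^q(s-i)}{\prod_{l=2}^q(s+h_l)}=s-\kappa_1-\sum_{l=2}^q\frac{\kappa_lh_l}{s+h_l}.$$

By the Schur complement formula, $\det(sI-\hat K)=\prod_i(s-i)$. As $h\to0$, all $\kappa_l$ with $l\ne2$ stay bounded. Since $q$ is odd,

$$\kappa_2=\frac{\prod_{i=1}^q(i+h)}{h\prod_{l=3}^q(l-h)}\to+\infty .$$

So every sufficiently small $h$ has the required property. $\square$

## 3. The Method and Its Local Model

Let $X$ and $X^-$ be the current and previous points. Given parameters $(\alpha,\beta,\mu)$, form the singular value decomposition

$$W:=X+\alpha(X-X^-)-\mu\nabla f\big(X+\beta(X-X^-)\big)=U\operatorname{diag}(\sigma_i(W))V^\top .$$

The *trial point* is

$$X^+:=U\operatorname{diag}\big((\sigma_i(W)-\mu w_i)_+\big)V^\top,\qquad w_i:=g'(\sigma_i(X)). \tag{4}$$

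It minimizes $\frac12|\cdot-W|^2+\mu\sum_iw_i\sigma_i(\cdot)$; see [1,2]. The dimension reduction in [1] is a way of computing the same point.

---

**Algorithm 1** PIRNNE-LS [1]

Fix $\eta_1,\eta_2,\tau,p_{\min},\mu_{\min}\in(0,1)$, $d>0$ and $\delta\in[0,1)$. Set $X^{-1}=X^0$ and $\tilde E_0=\Psi(X^0)$. For $k=0,1,\dots$:

**Step 1.** Choose $\alpha_k^0,\beta_k^0,\mu_k^0$. For the levels $j=0,1,\dots$, compute (4) from $(X^k,X^{k-1})$ with

$$(\alpha,\beta,\mu)=\big(\eta_1^j\alpha_k^0,\ \eta_2^j\beta_k^0,\ \max\{\tau^j\mu_k^0,\mu_{\min}\}\big).$$

Accept as $X^{k+1}$ the first trial point for which

$$\Psi(X^+)+\Big(\frac{\delta}{4\mu}+\frac d2\Big)|X^+-X^k|^2\le\tilde E_k. \tag{5}$$

**Step 2.** With the accepted $\mu$ and some $p_k\in[p_{\min},1]$, set

$$\tilde E_{k+1}=p_k\Big(\Psi(X^{k+1})+\frac{\delta}{4\mu}|X^{k+1}-X^k|^2\Big)+(1-p_k)\tilde E_k. \tag{6}$$

---

The potential is evaluated at the new point, as in the proofs of [1]. The choice $p_k\equiv1$ gives the monotone line search. By (5) and (6), $\tilde E_k\ge\Psi(X^k)$ for all $k$.

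**Assumption 1.** *We have $\mu_k^0=1$ and $\alpha_k^0=\beta_k^0\in[0,\bar\alpha]$ with $\bar\alpha\le1$. Moreover, $d/2+\delta/4<1$, $\eta_2\le\eta_1$, and there is $\gamma\in(0,1/2)$ such that*

$$\bar\alpha\,\frac{\eta_1^j-\mu^{(j)}\eta_2^j}{1-\mu^{(j)}}\le\gamma\quad\text{for all }j\ge1,\qquad \mu^{(j)}:=\max\{\tau^j,\mu_{\min}\}.$$

Under this assumption, we put $\gamma_0:=0$. At level $j\ge1$, we put $\gamma_j:=(\alpha-\mu\beta)/(1-\mu)$, which lies in $[0,\gamma]$.

**Lemma 3.** *Let $X^*$ be a regular nondegenerate rank-one critical point for the data $Y$, and let $(\alpha,\beta,\mu)\in[0,1]^2\times[\mu_{\min},1]$.*

*(i) For data $Y'$ near $Y$, there is such a point $X^*_{Y'}$, of the same index and continuous in $Y'$. It is a fixed point of (4).*

*(ii) Near $(X^*,X^*,Y)$, the trial point lies in $\mathcal M$ and is a $C^1$ function of $(X,X^-,Y',\alpha,\beta,\mu)$.*

*(iii) Put $x:=P_{\mathcal T}(\bar X-X^*_{Y'})$, and call $X$ **thin** if $|X-\bar X|\le|x|^3$. Define $x^-$ and $x^+$ likewise, and let $\Delta x:=x-x^-$. For thin $X$ and $X^-$, uniformly in the parameters as $(X,X^-,Y')\to(X^*,X^*,Y)$,*

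$$(I+\mu C)x^+=x+\alpha\Delta x-\mu H(x+\beta\Delta x)-\mu Gx+o(|x|+|x^-|), \tag{7}$$

$$\Psi(X)-\Psi(X^*_{Y'})=\tfrac12\langle x,Ax\rangle+o(|x|^2),\qquad |X^+-X|^2=|x^+-x|^2+o(|x|^2+|x^+|^2). \tag{8}$$

*Here $\Psi$ is formed with $Y'$, whereas $A,C,G,H$ are the operators at $X^*$.*

**Proof.** The implicit function theorem gives the stationary point $X^*_{Y'}$ of $\Psi|_{\mathcal M}$. Regularity and the index persist by continuity.

At $(X^*,X^*,Y)$ we have $W=\operatorname{diag}(\sigma+\mu w,\mu R)$. Regularity gives $\mu\|R\|_2<\sigma+\mu w$ and $\mu\|R\|_2<\mu g'(0)$. Hence, nearby, the largest singular value of $W$ is simple and is the only one that survives in (4). This proves (ii). The same computation at $X^*_{Y'}$ completes (i).

To obtain the derivative, write $W=\operatorname{diag}(\sigma+\mu w,\mu R)+\dot W$ and $w_1=w+\dot w$. The point $X^+$ is stationary on $\mathcal M$ for $\frac12|\cdot-W|^2+\mu w_1\sigma_1(\cdot)$. By (2), up to a constant and terms of third order, this function reads in the chart

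$$\tfrac12\langle x^+,(I+\mu C)x^+\rangle-\langle\dot W,x^+\rangle+\mu\dot w\,y^+ .$$

To first order, $P_{\mathcal T}\dot W=x+\alpha\Delta x-\mu H(x+\beta\Delta x)$ and $\dot w=g''(\sigma)y$. This gives the linear part of (7).

For points of $\mathcal M$, (7) and (8) now follow from Taylor's theorem and the continuity of the derivatives in all variables. The trial map and $\Psi$ are locally Lipschitz, so passing to thin points adds errors of third order. $\square$

## 4. Convergence Analysis

### 4.1. Cases in Which the Saddle Repels

**Theorem 1.** *Let $X^*$ be a regular nondegenerate rank-one saddle. Iterate (4) from $X^{-1}=X^0$ with constant $\alpha,\beta\in[0,1]$ and $\mu\in(0,1]$. Then there is a closed ball around $X^*$ such that the starting points whose iterates remain in it form a Lebesgue null set.*

**Proof.** Put $M=I+\mu C\succ0$ and $B=\alpha I-\mu\beta H$. By Lemma 3, the map $(X,X^-)\mapsto(X^+,X)$ is $C^1$ near $(X^*,X^*)$. Its derivative $\mathcal D$ at that point preserves $\mathcal T\times\mathcal T$, where it acts by

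$$Mx^+=(M+B-\mu A)x-Bx^- .$$

The symmetric operator $(s-1)(M-B/s)+\mu A$ has a negative eigenvalue at $s=1$ and is positive definite for large $s$. So it has a null vector $v\neq0$ for some $s>1$. The functional $\Lambda(x,x^-):=\langle v,Mx-Bx^-/s\rangle$ satisfies $\Lambda(x^+,x)=s\Lambda(x,x^-)$. Since

$$(s-1)(M-B/s)v=-\mu Av\ne0,$$

there is $\hat x\in\mathcal T$ with $\Lambda(\hat x,\hat x)\ne0$. The orbit of $(\hat x,\hat x)$ under $\mathcal D$ therefore grows exponentially.

Split the ambient space of pairs as $E^u\oplus E^{cs}$, according to the eigenvalues of $\mathcal D$ of modulus greater than one and at most one. In adapted norms, $\mathcal D$ expands $E^u$ by at least $s_1$ and $E^{cs}$ by at most $s_2$, where $1<s_2<s_1$. The vector $(\hat x,\hat x)$ lies in some cone $\{\|v^{cs}\|\le c\|v^u\|\}$. On a small ball, the map differs from its linearization by a map with a small Lipschitz constant. A difference of two orbits that starts in the cone thus stays in it and grows geometrically while both orbits are in the ball.

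The closed set in question therefore meets each line parallel to $\hat x$ at most once. By Fubini's theorem, it is null. $\square$

**Theorem 2.** *Suppose that $\ell_g<1-d-\delta/2$, $\alpha_k^0=\beta_k^0=0$ and $\mu_k^0=1$. Let $X^*$ be a regular nondegenerate rank-one saddle. Then Algorithm 1 accepts the first trial whenever $X^k$ is close enough to $X^*$. Consequently, the conclusion of Theorem 1 holds for Algorithm 1.*

**Proof.** First let $X\in\mathcal M$ and put $v=x^+-x$. By (7), $(I+C)v=-Ax+o(|x|)$, so $|x|=O(|v|)$. Regularity and (3) give $C\succeq-\ell_gI$. By (8),

$$\Psi(X^+)-\Psi(X)=-\tfrac12\langle v,(2I+C-H-G)v\rangle+o(|v|^2)\le-\Big(\frac{1-\ell_g}2-o(1)\Big)|X^+-X|^2 .$$

Thus (5) holds with $\Psi(X)$ on the right.

For general $X$, compare with the trial from $\bar X$. The two trial points lie in $\mathcal M$ and differ by $O(|X-\bar X|)$. Since the gradient of $\Psi|_{\mathcal M}$ vanishes at $X^*$, the left side of (5) changes by $o(|X-\bar X|)$. By Lemma 1, $\Psi(X)$ exceeds $\Psi(\bar X)$ by at least $c_0|X-\bar X|$. Since $\tilde E_k\ge\Psi(X^k)$, the trial is accepted. $\square$

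### 4.2. Construction of the Problems

From now on, $\ell_g>1$, Assumption 1 holds, and $q$ is odd. Choose $a\in(0,1/4]$ with

$$(d/2+\delta/4)(1+16a^2)<1, \tag{9}$$

and put

$$\varkappa:=1-\frac{2d\mu_{\min}\,p_{\min}}{\delta+2d\mu_{\min}},\qquad \bar S:=\frac3{1-\varkappa},\qquad \bar Q:=\sqrt{\frac{2(\bar S+3)}d},\qquad b:=2\bar Q+1 .$$

Choose a positive integer $k_1$ with $2^{1-k_1}\bar Q\le a/2$, and put $\nu:=a/(16k_1)$.

Let $\hat K$ be given by Lemma 2 for the box $\mathcal B:=[a/4,b+3]^q$, and let $\bar K:=\max_{\zeta\in\mathcal B}(\hat K\zeta)_1$. Set

$$\Sigma:=\operatorname{diag}(1,\varsigma,\dots,\varsigma),\qquad \varsigma:=\frac a{q(b+3)},\qquad K:=\Sigma\hat K\Sigma^{-1}.$$

Finally, choose $\omega>0$ with $\omega(b+1)\le a/4$ and $\omega\bar K\le h_la/4$ for all $l\ge2$. None of these constants depends on the small parameter $\varepsilon$ introduced next.

**Lemma 4.** *Let $\varepsilon>0$ be small and $\theta:=\varepsilon^2$. Let $m=n=2q+1$, and let $\Omega$ consist of all entries except $q$ diagonal ones. There are data $Y$, a regular nondegenerate rank-one saddle $X^*$ of index $q$, and linear coordinates $\xi=(y,z,r)\in\mathbb R\times\mathbb R^q\times\mathbb R^{3q}$ on $\mathcal T$ with the following property.*

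*For $Y'$ near $Y$ and thin $X,X^-$ near $X^*$, the trial at level $j$ satisfies, with errors at most $\varepsilon^5(|\xi|+|\xi^-|)$,*

$$\begin{aligned}
y^+-y&\approx(1-\mu)\gamma_j\Delta y-\mu\theta y,\\
z^+-z&\approx\begin{cases}\alpha\Delta z+\varepsilon K(z+\alpha\Delta z)+\varepsilon\nu(y+\alpha\Delta y)e_1,&j=0,\\ \gamma_j\Delta z,&j\ge1,\end{cases}\\
r^+&\approx D_j(r+\gamma_j\Delta r),
\end{aligned}\tag{10}$$

*where $D_j$ is diagonal with entries in $[0,1-\mu_{\min}]$. With errors at most $\varepsilon^5(|\xi|+|\xi^-|)^2$, it also satisfies*

$$\Psi(X)-\Psi(X^+)\approx\tfrac\theta2\big(y^2-(y^+)^2\big),\qquad |X^+-X|^2\approx(y^+-y)^2+|z^+-z|^2. \tag{11}$$

**Proof.** *Step 1: the singular value.* Since $\ell_g>1$, the function $s+g'(s)$ takes values below $g'(0)$. It also tends to infinity. Its derivative vanishes at a global minimizer, and is positive somewhere between that minimizer and the first subsequent return to the level $g'(0)$. For small $\theta$, there is therefore $\sigma>0$ with

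$$1+g''(\sigma)=\theta,\qquad \rho:=\sigma+w<g'(0),\qquad w:=g'(\sigma).$$

*Step 2: the missing entries.* Write $K=V_0\operatorname{diag}(1,\dots,q)V_0^{-1}$ and put $N:=(V_0V_0^\top)^{-1}$. Both $N$ and $NK$ are symmetric positive definite. Let $\mathbf 1$ be the all-ones vector. Choose $F\in\mathbb R^{q\times q}$ and $c>0$ with

$$FF^\top=N(I+\varepsilon K),\qquad c^2F\mathbf 1=\varepsilon\nu Ne_1. \tag{12}$$

This is possible: the first equation determines $F$ only up to an orthogonal right factor, which can be used to give $F\mathbf 1$ any direction.

Let $t>0$ be a further small parameter. In the rest of this proof, $O(\cdot)$ refers to $t\to0$ with $\varepsilon$ fixed. Put

$$\Gamma:=\Big(I-t^2c^2\mathbf 1\mathbf 1^\top-\frac{t^2}{2c^2}F^\top F\Big)^{1/2},\qquad u_l:=\Big(tc,\ \frac{tF_l}{\sqrt2\,c},\ \Gamma_l\Big)\in\mathbb R^{1+q+q},$$

where $F_l$ and $\Gamma_l$ denote columns. The vectors $u_1,\dots,u_q$ are orthonormal. We declare the directions $u_lu_l^\top$ to be unobserved. An orthogonal change of basis $X\mapsto U_0XU_0^\top$ turns them into the prescribed diagonal entries. It preserves singular values and commutes with (4).

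*Step 3: the data.* Put $X^*:=\operatorname{diag}(\sigma,0)$ and

$$R:=\operatorname{diag}(\rho I-\sigma t^4N,\ R_0).$$

Here $R_0=\Gamma^{-1}D_0'\Gamma^{-1}$, and the diagonal matrix $D_0'=O(t^2)$ is chosen so that $u_l^\top\operatorname{diag}(w,R)u_l=0$ for all $l$. Let

$$Y:=\mathcal P_\Omega\big(X^*+\operatorname{diag}(w,R)\big).$$

Then $-\nabla f(X^*)=\operatorname{diag}(w,R)$. For small $t$ we have $\|R\|_2<\rho$, so $X^*$ is regular.

*Step 4: the operators.* Put $x_\pm:=(x_1\pm x_2)/\sqrt2$, split $x_+=(z,z')\in\mathbb R^q\times\mathbb R^q$, and let $r:=t^{-2}(z',x_-)$. The operator $C$ vanishes on $y$ and equals $(wI\mp R)/\sigma$ on $x_\pm$. Hence

$$C=-I+t^4N\quad\text{on }z .$$

On $r$, it tends to a diagonal matrix $C_0$ with positive entries as $t\to0$.

The operator $J:=I-H$ satisfies $\langle x,Jx\rangle=\sum_l(u_l^\top xu_l)^2$, where

$$u_l^\top xu_l=t^2c^2y+t^2\langle F_l,z\rangle+\sqrt2\,tc\langle\Gamma_l,z'\rangle .$$

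By (12), the coordinates of $Jx$ are

$$(Jx)_y=O(t^4|\xi|),\qquad (Jx)_z=t^4N\big[(I+\varepsilon K)z+\varepsilon\nu ye_1+O(t|\xi|)\big],\qquad (Jx)_r=O(t|\xi|). \tag{13}$$

Now $A=(I+C+G)-J$, where $I+C+G$ is positive definite and $J$ has rank at most $q$. So $A$ is positive definite on a subspace of codimension at most $q$. On the $q$-dimensional $z$-space, its quadratic form is that of $-t^4\varepsilon NK\prec0$. Thus $A$ is invertible and has index $q$. Moreover,

$$\langle x,Ax\rangle=\theta y^2+O(t^4|\xi|^2),\qquad |x|^2=y^2+|z|^2+t^4|r|^2. \tag{14}$$

*Step 5: the trial maps.* The linear part of (7) can be written as

$$(I+\mu C)x^+=(1-\mu)x+(\alpha-\mu\beta)\Delta x+\mu J(x+\beta\Delta x)-\mu Gx .$$

At level $0$, the first two terms on the right vanish, and the factor $t^4N$ cancels in the $z$-equation by (13). At levels $j\ge1$, the number $1-\mu$ is bounded away from zero. In both cases we obtain (10), with $D_j=(1-\mu)(I+\mu C_0)^{-1}$, up to $O(t)(|\xi|+|\xi^-|)$. Similarly, (14) gives (11) for the quadratic parts in (8).

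First fix $t$ so that these errors are at most half of the stated bounds. Then shrink the neighborhoods in Lemma 3 so that its remainders account for at most the other half. $\square$

**Remark 1.** The coordinates $z$ rotate the singular vectors. In these directions, the nonconvexity of the weighted nuclear norm almost cancels the proximal term when $\mu=1$. The unit step therefore moves $z$ appreciably while hardly changing $\Psi$, and shorter steps barely move $z$. A large gradient in $z$ causes a rejection and so *stops* the motion in $z$. This reversal is the stabilizing feedback.

### 4.3. Convergence to the Saddle

For an iterate $X^k$ with $y>0$, define

$$P:=-\frac{\Delta y}{\theta y},\qquad Q:=\frac{\Delta z}{\theta y},\qquad S:=\frac{\tilde E_k-\Psi(X^k)}{(\theta y)^2},\qquad \phi:=\frac{Kz+\nu ye_1}{\varepsilon y},\qquad \zeta:=\Sigma^{-1}\phi .$$

We also define an auxiliary scalar $\lambda$. It starts at $0$ and is updated by $\lambda^+=\alpha\lambda+1$ if level $0$ is accepted, and by $\lambda^+=\gamma_j\lambda$ if level $j\ge1$ is accepted. Put $\gamma':=\gamma/(1-\gamma)\in(0,1)$.

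**Lemma 5.** *Let $\varepsilon$ be sufficiently small and let $Y'$ be near the data of Lemma 4. Suppose that $X^0$ is sufficiently close to $X^*_{Y'}$ and satisfies*

$$|X^0-\bar X^0|<|x|^3,\qquad |r|_\infty<y,\qquad 2a<\zeta_1<b,\qquad a<\zeta_l<b\quad(l\ge2). \tag{15}$$

*Then every line search terminates, $y^{k+1}\le y^k/(1+\theta\mu_{\min}/2)$, and every iterate satisfies*

1. $y>0$, $\ 0\le P\le2$, $\ 0\le S\le\bar S$, $\ |Q|\le\bar Q$;
2. $\max\{|r|_\infty,|r+\gamma'\Delta r|_\infty\}\le y$;
3. $|Q-\lambda\phi|\le\sqrt\varepsilon\,(1+\lambda)$;
4. $a\le\zeta_1\le b+1$, *and* $\ \zeta_l+\omega\zeta_1\le b+3$, $\ \zeta_l-\omega\zeta_1\ge a/4$ *for* $l\ge2$.

**Proof.** Properties 1–4 hold at $k=0$, where $P,Q,S,\lambda$ vanish. Assume that they hold up to iteration $k$. The constants in $O(\cdot)$ below do not depend on $\varepsilon$, $k$, the level, or the choices of $\alpha_k^0$ and $p_k$.

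Property 4 gives $\zeta\in\mathcal B$. Since $z/y=K^{-1}(\varepsilon\phi-\nu e_1)$, properties 1 and 2 then give $|\xi|+|\xi^-|=O(y)$. As $y$ has decreased so far, Lemma 4 applies. By (10), each trial satisfies $y^+=(1+O(\theta))y>0$ and

$$P^+=(1-\mu)\gamma_jP+\mu+O(\varepsilon),\qquad Q^+=\begin{cases}\alpha Q+\phi+O(\varepsilon),&j=0,\\ \gamma_jQ+O(\varepsilon),&j\ge1.\end{cases} \tag{16}$$

In particular, $P^+\in[\mu_{\min}/2,2]$. The definitions give the exact identities

$$y=(1+\theta P^+)y^+,\qquad \phi^+=(1+\varepsilon^2P^+)\phi+\varepsilon(KQ^+-\nu P^+e_1). \tag{17}$$

The first identity gives the stated decay of $y$. Dividing by $(\theta y^+)^2$ and using (11), we can write the test (5) as

$$\Big(\frac\delta{4\mu}+\frac d2\Big)\big((P^+)^2+|Q^+|^2\big)\le S+P^++O(\varepsilon). \tag{18}$$

As $j\to\infty$, we have $\gamma_j\to0$ and $\mu=\mu_{\min}$. Since $\delta/4+d\mu_{\min}/2<1$ and $S\ge0$, (18) holds for large $j$. So the line search terminates.

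*Property 1.* Every trial that passes (18) has $|Q^+|\le\bar Q$. By (6) and (18),

$$S^+=p_k\frac\delta{4\mu}\big((P^+)^2+|Q^+|^2\big)+(1-p_k)(S+P^+)+O(\varepsilon)\le\varkappa(\bar S+2)+O(\varepsilon)\le\bar S .$$

Also $S^+\ge0$, because $\tilde E_{k+1}\ge\Psi(X^{k+1})$.

*Property 2.* Since $(1+\gamma')\gamma=\gamma'$, both $r+\gamma_j\Delta r$ and $r+(1+\gamma')\gamma_j\Delta r$ lie on the segment from $r$ to $r+\gamma'\Delta r$. Up to $O(\varepsilon^5y)$, (10) gives

$$r^+=D_j(r+\gamma_j\Delta r),\qquad r^++\gamma'(r^+-r)=D_j\big(r+(1+\gamma')\gamma_j\Delta r\big)-\gamma'(I-D_j)r .$$

Both vectors have maximum norm at most $(1-\mu_{\min}(1-\gamma'))y+O(\varepsilon^5y)$, which is at most $y^+$.

*Property 3.* Since $|\phi|\ge a$ and $|Q|\le\bar Q$, property 3 implies $\lambda\le2(\bar Q+1)/a$. By (17), $\phi^+-\phi=O(\varepsilon)$. Hence $Q^+-\lambda^+\phi^+$ equals $\alpha(Q-\lambda\phi)+O(\varepsilon)$ at level $0$, and $\gamma_j(Q-\lambda\phi)+O(\varepsilon)$ at the other levels. In either case, its norm is at most $\sqrt\varepsilon(\frac12+\lambda^+)+O(\varepsilon)$. This proves property 3.

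Substituting in (17), we obtain for all steps so far

$$\zeta^+=\zeta+\varepsilon\big[\lambda^+\hat K\zeta-\nu P^+e_1+O(\sqrt\varepsilon)\big],\qquad a/4\le(\hat K\zeta)_1\le\bar K. \tag{19}$$

*Property 4, upper bound on $\zeta_1$.* If $\zeta_1>b$, the trial at level $0$ has $|Q^+|\ge b-\bar Q-O(\varepsilon)>\bar Q$, so it is rejected. While $\zeta_1>b$, the scalar $\lambda$ is therefore at least halved in every step. After a number of steps independent of $\varepsilon$, we have $\lambda^+\bar K\le\nu\mu_{\min}/4$, and then $\zeta_1$ decreases by (19). Counting from the last iterate with $\zeta_1\le b$, we get $\zeta_1^+\le b+O(\varepsilon)\le b+1$.

*Property 4, lower bound on $\zeta_1$.* If $\zeta_1<2a$, then $|\phi|\le3a$ by the choice of $\varsigma$. Consider $k_1$ consecutive steps that start from such iterates. We claim that at least one of them accepts level $0$. Indeed, if the first $k_1-1$ do not, then (16) gives

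$$|Q|\le2^{1-k_1}\bar Q+O(\varepsilon)\le a .$$

The next trial at level $0$ has $P^+=1+O(\varepsilon)$ and $|Q^+|\le4a+O(\varepsilon)$. It passes (18) by (9), which proves the claim.

At such a step, $\lambda^+\ge1$. By (19), the block of $k_1$ steps increases $\zeta_1$ by at least

$$\varepsilon\big[a/4-2\nu k_1-O(\sqrt\varepsilon)\big]>0 .$$

Split the steps after the last iterate with $\zeta_1\ge2a$ into such blocks and at most $k_1$ remaining steps. This gives $\zeta_1^+\ge2a-O(\varepsilon)\ge a$.

*Property 4, the other coordinates.* Let $l\ge2$. By (19), the increment of $\zeta_l\pm\omega\zeta_1$ is

$$\varepsilon\Big[\lambda^+\big(h_l(\zeta_1-\zeta_l)\pm\omega(\hat K\zeta)_1\big)\mp\omega\nu P^++O(\sqrt\varepsilon)\Big].$$

If $\zeta_l+\omega\zeta_1\ge b+5/2$, then $\zeta_1-\zeta_l\le-1$, and the increment with the upper signs is negative. If $\zeta_l-\omega\zeta_1\le a/2$, then $\zeta_1-\zeta_l\ge a/4$, and the increment with the lower signs is positive. Outside these two ranges, an increment of size $O(\varepsilon)$ cannot violate the respective bound. This completes the induction. $\square$

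**Theorem 3.** *Let $\ell_g>1$, let Assumption 1 hold, and let $q$ be odd. Let $m=n=2q+1$, and let $\Omega$ consist of all entries except $q$ diagonal ones. There is a nonempty open set of data in $\mathbb R^\Omega$ for each of which problem (1) has a regular nondegenerate rank-one saddle $X^*$ of index $q$ with the following property.*

*Every neighborhood $\mathcal U$ of $X^*$ contains a nonempty open set $\mathcal V\subset\mathbb R^{m\times n}$ such that, for every $X^0\in\mathcal V$ and every choice of $\alpha_k^0=\beta_k^0\in[0,\bar\alpha]$ and $p_k\in[p_{\min},1]$, Algorithm 1 is well defined, remains in $\mathcal U$, and converges R-linearly to $X^*$.*

**Proof.** Fix $\varepsilon$ as in Lemma 5, and take the data $Y'$ in a small neighborhood of the data of Lemma 4. By Lemma 3, $X^*_{Y'}$ is a saddle of the stated kind.

The conditions (15) are open in $X^0$. Since $K$ is invertible, they are met by rank-one matrices arbitrarily close to $X^*_{Y'}$. Let $\mathcal V$ consist of the points that satisfy (15) and are sufficiently close to $X^*_{Y'}$. By Lemma 5, there is a constant $c_1$ such that

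$$|X^k-X^*_{Y'}|\le c_1y^k\le c_1y^0\,(1+\theta\mu_{\min}/2)^{-k}\qquad\text{for all }k\ge0 .$$

Both assertions follow. $\square$

**Remark 2.** The theorem holds for every sequence $(\alpha_k^0,p_k)$ in the allowed range. So no rule for choosing these values, deterministic or random, removes the trap. The negative eigenvalues in our examples are small, because they tend to zero with $t$. We make no claim about the size of the open sets.

## 5. Application to the Tested Parameters

The experiments in [1] use

$$\eta_1=0.4,\quad\eta_2=0.35,\quad\tau=0.45,\quad d=\delta=0.1,\quad\mu_k^0=1,\quad\alpha_k^0=\beta_k^0=0.1 .$$

That paper also requires $\mu_{\min}\le(1-\delta)/(1+2d)=0.75$. Hence, for $j\ge1$,

$$\frac{\eta_1^j-\mu^{(j)}\eta_2^j}{1-\mu^{(j)}}\le4\eta_1^j-3\eta_2^j\le0.55 .$$

So Assumption 1 holds with $\bar\alpha=0.9$. If $\mu_{\min}\le0.45$, the quotient is below $0.45$, and Assumption 1 holds with $\bar\alpha=1$. This range includes the Nesterov-type choice $\alpha_k^0=\beta_k^0=k/(k+3)$.

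The two penalties tested in [1] have the following values of $\ell_g$, where $\lambda_0,\kappa>0$.

| Penalty | $g(s)$ | $\ell_g$ |
|---|---|---|
| Log | $\lambda_0\log(1+\kappa s)/\log(1+\kappa)$ | $\lambda_0\kappa^2/\log(1+\kappa)$ |
| ETP | $\lambda_0(1-e^{-\kappa s})/(1-e^{-\kappa})$ | $\lambda_0\kappa^2/(1-e^{-\kappa})$ |

Whenever $\ell_g>1$, Theorem 3 applies to both the monotone and the nonmonotone variant of [1]. The smallest instance is a $3\times3$ matrix with one missing entry. For the Log penalty, $\Psi$ is also coercive, as assumed in [1]. Without extrapolation, Theorem 2 excludes local traps at regular nondegenerate rank-one saddles when $\ell_g<0.85$. We do not claim that the runs reported in [1] ended at saddle points.

## 6. Conclusions

When $\ell_g>1$ and Assumption 1 holds, the line search of PIRNNE-LS can make saddle points of any odd index attract open sets of starting points. This happens for open sets of matrix completion problems, with a convex loss and the standard trial step $1/L$, although the method with constant parameters leaves the same saddles from almost every nearby start. The convergence guarantees of [1] therefore cannot in general be upgraded to almost sure convergence to second-order critical points.

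Three questions remain open: whether saddles of even index can attract, what happens for $1-d-\delta/2\le\ell_g\le1$, and whether a trap can be reached from the zero-filled data matrix.
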